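\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\KK}{\mathcal K}
\newcommand{\Risk}{\mathfrak R_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\title{Estimating Smooth Optimal Transport Maps:\\Pointwise and Uniform Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
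We study how accurately an optimal transport map can be estimated from two samples, at a point and in supremum norm. The map has H\"older smoothness $s\ge1+\sqrt2$. The source density on $[0,1]^d$, $d\ge2$, is only assumed to lie between two positive constants with ratio $\kappa$. The known $L^2$ rate in this model is $n^{-s/(2s-2+d)}$, up to logarithms, for every $\kappa$. We prove that the pointwise minimax rate has this order for every $\kappa$ if and only if $4\le d\le2s(s-1)$. In that range the uniform rate is $(\log n/n)^{s/(2s-2+d)}$. Outside it, every estimator loses a power of $n$ when $\kappa$ is large, and we identify the worst-case exponent. In the plane we determine the pointwise exponent for each $\kappa$: it is $s/(2s+2-2\gamma_\kappa)$, where $\gamma_\kappa=\frac4\pi\arctan\kappa^{-1/2}$.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Optimal transport maps are a standard tool for aligning distributions in machine learning, and in practice they are learned from samples. The basic minimax result is due to H\"utter and Rigollet~\cite{HR}. If the map has smoothness $s$ and the source density is bounded above and below, the optimal $L^2$ error is $n^{-s/(2s-2+d)}$, up to logarithms. No smoothness of either density is needed.

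A fitted map is applied to individual inputs, and an $L^2$ bound says little about any one of them. Interpolating between the $L^2$ and H\"older norms gives a uniform bound, but multiplies the exponent by $2s/(2s+d)$. The sharper pointwise theory assumes smooth densities~\cite{MBNW23}. To our knowledge, the pointwise and uniform minimax rates in the model of~\cite{HR} have remained open.

In H\"older regression these rates agree with the $L^2$ rate up to a logarithm, and the bounds on the design density affect only constants. We ask whether the same is true for transport maps.

\subsection{Contributions}
Let $\kappa$ be the ratio of the density bounds, let $d\ge2$, and let $s\ge1+\sqrt2$.
\begin{itemize}
\item If $4\le d\le2s(s-1)$, the pointwise and uniform minimax errors have the exact orders
\[
 n^{-s/(2s-2+d)}\qquad\text{and}\qquad(\log n/n)^{s/(2s-2+d)}
\]
for every $\kappa$. The uniform bound holds up to the boundary.
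\item In general, the best pointwise exponent that is valid for all $\kappa$ is
\[
 \min\Bigl\{\frac{s}{2s-2+d},\ \frac{s}{2s+2},\ \frac{s^2}{d(s+1)}\Bigr\}.
\]
Thus the $L^2$ rate is unattainable pointwise in both low and high dimensions when $\kappa$ is large.
\item For $d=2$ and every $\kappa>1$, the pointwise minimax error is
\[
 n^{-s/(2s+2-2\gamma_\kappa)+o(1)},\qquad
 \gamma_\kappa=\frac4\pi\arctan\kappa^{-1/2},
\]
although the $L^2$ error is nearly parametric.
\end{itemize}

\subsection{Related Works}
\paragraph{Estimation of transport maps.}
Rates in $L^2$ are known for semi-dual estimators~\cite{HR,DNP} and plug-in estimators~\cite{DGS,MBNW24}. The closest local result is that of Manole, Balakrishnan, Niles-Weed and Wasserman~\cite{MBNW23}. They linearize the Monge--Amp\`ere equation to obtain pointwise rates and limit laws for smooth densities on the torus. Gonz\'alez-Sanz and Sheng~\cite{GS} treat the linearization on smooth domains. Uniform convergence of empirical maps is studied in~\cite{GhS}, and fast rates for empirical potentials in~\cite{GMS}.

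\paragraph{Weighted inverses and rough coefficients.}
We pass to pointwise errors by bounding an inverse operator between polynomially weighted $L^2$ spaces. Hou and Li~\cite{HL} use this technique for kernel ridge regression with measurable design densities, where the admissible weight exponents do not depend on the density bounds. For our operator they are limited by the De Giorgi--Nash exponent~\cite{GT}. Its sharp planar value, and the checkerboard that attains it, are due to Piccinini and Spagnolo~\cite{PS}. We also use the perturbation argument of Meyers~\cite{Me}.

\paragraph{Estimation of nonlinear functionals.}
Higher-order bias corrections are developed in~\cite{RLTV}, and Neumann series with independent random factors appear in~\cite{ABH}. Our high-dimensional lower bound combines moment matching~\cite{LNS,CL} with mixtures over independent cells~\cite{RTLV}.

\section{Problem formulation}
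Let $\Omega=[0,1]^d$. We observe two independent samples of size $n$, one from $P$ and one from $Q=T_\#P$. Here $T=\nabla\varphi$ with $\varphi$ convex, so $T$ is the optimal map for the quadratic cost. The space $C^\sigma$ consists of functions with bounded derivatives up to order $\lceil\sigma\rceil-1$, the highest being H\"older of order $\sigma-\lceil\sigma\rceil+1$.

\begin{assumption}[Source and map]\label{ass}
Fix $d\ge2$, $s\ge1+\sqrt2$, $\Lambda>1$ and $0<p_-<1<p_+$. The law $P$ has a measurable density on $\Omega$ with $p_-\le p\le p_+$. The potential belongs to the set $\Phi$ of functions on $\RR^d$ with
\[
 \varphi(0)=0,\quad|\nabla\varphi(0)|\le\Lambda,\quad
 \Lambda^{-1}I\preceq\nabla^2\varphi\preceq\Lambda I,\quad
 \norm{\nabla^2\varphi-I}_{C^{s-1}(\RR^d)}\le\Lambda.
\]
\end{assumption}

This is the model of~\cite{HR} on the cube, with the conditions on $\varphi$ imposed on all of $\RR^d$. Both $p$ and $\varphi$ are unknown, as is the support of $Q$. The assumption is in force throughout. The restriction on $s$ is equivalent to each of
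\begin{equation}\label{eq:s}
 s-2-1/s\ge0,\qquad 2s^2\ge(s+1)^2.
\end{equation}

Fix an interior point $x_0$. The two minimax errors are
\[
 \Risk(x_0)=\inf_{\widehat T}\sup_{p,\varphi}
 \bigl(\EE|\widehat T(x_0)-T(x_0)|^2\bigr)^{1/2},\qquad
 \Risk(\infty)=\inf_{\widehat T}\sup_{p,\varphi}
 \bigl(\EE\sup_\Omega|\widehat T-T|^2\bigr)^{1/2}.
\]
Put $\kappa=p_+/p_-$, and for $0\le\gamma<1$ define
\[
 \zeta(\gamma)=\min\Bigl\{\frac{s}{2s-2+d},\
 \frac{s}{2(s+1-\gamma)},\ \frac{s^2}{d(s+1-\gamma)}\Bigr\}.
\]
The first entry is the $L^2$ exponent. It equals $\zeta(0)$ exactly when $4\le d\le2s(s-1)$.

All statements are for sufficiently large $n$. Constants may depend on the parameters of Assumption~\ref{ass}, on $x_0$ and on fixed exponents, but not on $n$, $p$ or $\varphi$. We write $\ip\cdot\cdot$ for the inner product of $L^2(\Omega)$.

\section{Minimax optimality in a window of dimensions}

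\begin{theorem}[Rates for arbitrary density bounds]\label{thm:window}
For every $\kappa$,
\[
 \Risk(x_0)\le Cn^{-\zeta(0)},\qquad
 \Risk(\infty)\le C(\log n/n)^{\zeta(0)}.
\]
If $4\le d\le2s(s-1)$, then
\[
 \Risk(x_0)\asymp n^{-s/(2s-2+d)},\qquad
 \Risk(\infty)\asymp(\log n/n)^{s/(2s-2+d)}.
\]
\end{theorem}

The estimator is described in Section~\ref{sec:est}. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{Obstructions from irregular source densities}

Near the identity map, a change $u$ of the potential changes the target density by about $-\dv(p\nabla u)$. If $p$ is irregular, this operator annihilates functions that behave like $|x-x_0|^\gamma$. A perturbation too small to be detected far from $x_0$ can then produce a large displacement at $x_0$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\gamma<1$. Suppose that $d=2$ and $\gamma>\gamma_\kappa$, or that $d\ge3$ and $\kappa\ge C_d/\gamma$, where $C_d$ depends only on $d$. Then
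\[
 \Risk(\infty)\ge\Risk(x_0)\ge cn^{-\zeta(\gamma)}.
\]
\end{theorem}

The second entry of $\zeta$ comes from a smooth perturbation of size $n^{-1/2}$, and that bound holds even if $P$ is known. The third comes from a perturbation of size nearly $n^{-s/d}$, hidden in oscillations of the two densities below the spacing of the sample.

\begin{corollary}[When the $L^2$ rate holds pointwise]
The largest $\xi$ such that $\Risk(x_0)=O(n^{-\xi})$ for all density bounds is $\zeta(0)$. In particular, $\Risk(x_0)\asymp n^{-s/(2s-2+d)}$ for all density bounds if and only if $4\le d\le2s(s-1)$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:window} and~\ref{thm:lower}. As $\kappa\to\infty$ we may let $\gamma\to0$, and $\zeta$ is continuous.
\end{proof}

\begin{theorem}[Exact exponent in the plane]\label{thm:plane}
If $d=2$, then $\Risk(x_0)=n^{-s/(2s+2-2\gamma_\kappa)+o(1)}$ for every $\kappa>1$.
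\end{theorem}

\begin{remark}[Scope of the results]
For $d\ge3$ outside the window, we determine the worst exponent over $\kappa$ but not the exponent for each fixed $\kappa$. The range $1<s<1+\sqrt2$ is not covered, because we use~\eqref{eq:s} to control the nonlinearity of the transport equation. The estimator uses the parameters of Assumption~\ref{ass}.
\end{remark}

\section{A smoothed Newton step with pointwise and uniform guarantees}\label{sec:est}

We improve a pilot $\widetilde\varphi\in\Phi$ by solving a linearized transport equation. One step has a parameter $\eps>0$ and three scales $h\ge t\ge\ell$. The numbers $1/h$ and $1/t$ are integers, and $\ell=tn^{-\eps}$.

Let $\Pi_t$ be the $L^2(\Omega)$ projection onto vector fields that are polynomials of degree less than $\lceil s\rceil$ on each grid cell of side $t$. Let $\pi:\RR^d\to\Omega$ be the folding map of the group generated by reflections in the faces of $\Omega$. It is $1$-Lipschitz. Let $\psi$ be a smooth even probability density supported in the unit ball, let $\psi_\ell=\ell^{-d}\psi(\cdot/\ell)$, and set $\KK G=\psi_\ell*(G\circ\pi)$. Then $\nabla\KK G=J\nabla G$ on $\RR^d$, where
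\[
 JF(x)=\int_\Omega j(x,y)F(y)\,dy,\qquad
 j(x,y)=\sum_\sigma\psi_\ell(x-\sigma y)\,\sigma'.
\]
The sum is over the reflection group, and the diagonal matrix $\sigma'$ is the linear part of $\sigma$.

Put $K=\lceil6/\eps\rceil$. The step uses disjoint batches of size $N\asymp n$. There are source batches with empirical measures $P^0,\dots,P^K$, a further source batch $(X_i)$, and a target batch $(Y_i)$. Let $\widehat p$ be $\psi_\ell*P^0$ truncated to $[p_-,p_+]$, and let $A=(\nabla^2\widetilde\varphi)^{-1}$. Define $\HH F=\nabla v$ by the Neumann problem
\[
 \ip{\widehat pA\nabla v}{\nabla G}=\ip F{\nabla G}
 \qquad\text{for all }G\in H^1(\Omega).
\]
The operator $\HH$ is bounded and self-adjoint on $L^2(\Omega;\RR^d)$. With $Z_i=(\nabla\widetilde\varphi)^{-1}(Y_i)$, let $\widehat v$ solve
\[
 \ip{\widehat pA\nabla\widehat v}{\nabla G}
 =\DD(G):=\frac1N\sum_{i=1}^N\{\KK G(Z_i)-\KK G(X_i)\}
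 \qquad\text{for all }G\in H^1(\Omega).
\]
Smoothing does not commute with multiplication by a rough density. We correct for this by a Neumann series whose factors use separate batches:
\[
 M_kF(y)=\int j(x,y)A(x)\Pi_tF(x)\,dP^k(x),\qquad
 B_k=-\HH(M_k-\widehat pA\Pi_t).
\]
The output of the step is
\[
 \widehat T=\nabla\widetilde\varphi+\Pi_hS\nabla\widehat v,
 \qquad S=I+\sum_{k=1}^KB_1\cdots B_k.
\]

\begin{proposition}[One step]\label{prop:step}
There is $\gamma_0\in(0,1)$, depending only on $d,\kappa,\Lambda$, with the following property. Suppose that either
\begin{enumerate}
\item[(i)] $\gamma=\gamma_0$ and $z\in\Omega$, or
\item[(ii)] $d=2$, $0<\gamma<\gamma_\kappa$ and $z=x_0$.
\end{enumerate}
Put $D=\max\{d-2,2-2\gamma\}$. Assume that $n\ell^d\ge n^\eps$, and that $\widetilde\varphi\in\Phi$ is deterministic with $\sup_\Omega|\nabla\widetilde\varphi-T|\le\Delta\le\ell/\Lambda$. Then, for $1\le\tau\le4\log n$, with probability at least $1-Ce^{-\tau}$,
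\begin{equation}\label{eq:step}
 |\widehat T(z)-T(z)|\le C\Bigl\{h^s+h^{\gamma-1}\Bigl(t^s+\frac{\Delta^2}\ell\Bigr)
 +\sqrt{\frac\tau{nh^D}}\Bigr\}.
\end{equation}
In case (i), the bound with $\tau=4\log n$ holds for all $z\in\Omega$ simultaneously, with probability at least $1-Cn^{-3}$.
\end{proposition}

The final estimator starts from a semi-dual empirical risk minimizer and applies a bounded number of these steps on fresh batches.

\appendix
\section{Weighted estimates for the Neumann problem}

Call $v\in H^1(\Omega)$ \emph{harmonic} in a ball if $\ip{\widehat pA\nabla v}{\nabla\eta}=0$ for every smooth $\eta$ with compact support in that ball.

\begin{lemma}[Energy decay]\label{lem:decay}
There is $\gamma_1=\gamma_1(d,\kappa,\Lambda)\in(0,1)$ such that, for $z\in\Omega$, $0<r\le R\le\sqrt d$ and $v$ harmonic in $B(z,R)$,
\[
 \int_{\Omega\cap B(z,r)}|\nabla v|^2
 \le C(r/R)^{d-2+2\gamma_1}\int_{\Omega\cap B(z,R)}|\nabla v|^2.
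\]
If $d=2$ and $z=x_0$, the bound also holds with $\gamma_\kappa$ in place of $\gamma_1$.
\end{lemma}
\begin{proof}
The map $\pi$ sends $B(z,R)$ into $\Omega\cap B(z,R)$ with bounded multiplicity. Summing a test function over the reflection group shows that $v\circ\pi$ solves a divergence-form equation in all of $B(z,R)$, with ellipticity ratio at most $\kappa\Lambda^2$. By the De Giorgi--Nash theorem~\cite[Section~8.9]{GT}, its oscillation on $B(z,r)$, for $r\le R/2$, is at most
\[
 C(r/R)^{\gamma_1}R^{-d/2}\inf_c\norm{v\circ\pi-c}_{L^2(B(z,R))}.
\]
The Caccioppoli and Poincar\'e inequalities give the first claim.

For the second claim we follow~\cite{PS} and use its weighted Wirtinger inequality: if $a$ and $w$ are $2\pi$-periodic, $p_-\le a\le p_+$ and $\int aw=0$, then $\gamma_\kappa^2\int aw^2\le\int a(w')^2$. After a linear change of variables, $A(x_0)=I$. This replaces balls by comparable ones, and it suffices to treat small radii. Since $A$ is Lipschitz, $|A-I|\le Cr$ on $B_r=B(x_0,r)$.

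Let $\mathcal E(r)=\int_{B_r}\widehat pA\nabla v\cdot\nabla v$. Let $c$ be the $\widehat p$-weighted mean of $v$ on $\partial B_r$, and take norms in $L^2(\partial B_r,\widehat p)$. For almost every $r$,
\[
 \mathcal E(r)=\int_{\partial B_r}(v-c)\,\widehat pA\nabla v\cdot\mathbf n
 \le\frac r{\gamma_\kappa}\norm{\partial_{\rm tan}v}
 \bigl(\norm{\partial_{\mathbf n}v}+Cr\norm{\nabla v}\bigr)
 \le\frac{r(1+C'r)}{2\gamma_\kappa}\mathcal E'(r).
\]
Integration gives $\mathcal E(r)\le C(r/R)^{2\gamma_\kappa}\mathcal E(R)$.
\end{proof}

Set $\gamma_0=\gamma_1/2$. For $(\gamma,z)$ as in Proposition~\ref{prop:step}, write
\[
 \rho(x)=h+|x-z|,\qquad\beta=d-2+2\gamma\in(0,d),\qquad
 \norm F_\rho^2=\int_\Omega|F|^2\rho^\beta.
\]

\begin{lemma}[Weighted inverse]\label{lem:weight}
We have $\norm{\HH F}_\rho\le C\norm F_\rho$. If $G$ has mean zero and $\norm{\nabla G}_\rho\le Ch^{\gamma-1}$, then
\begin{equation}\label{eq:G}
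 \norm{\nabla G}_1\le Ch^{\gamma-1},\qquad\norm G_2\le Ch^{-D/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\beta_1>\beta$ be the decay exponent supplied by Lemma~\ref{lem:decay}. Let $\chi_0$ be the indicator of $B(z,h)$, and let $\chi_k$ be that of $B(z,2^kh)\setminus B(z,2^{k-1}h)$. The field $\HH\chi_kF$ is the gradient of a function that is harmonic in $B(z,2^{k-1}h)$. Hence, for $i\le k$,
\[
 \norm{\chi_i\HH\chi_k}_{L^2\to L^2}\le C2^{-|k-i|\beta_1/2}.
\]
Self-adjointness gives the same bound for $i>k$. Conjugation by $\rho^{\beta/2}$ costs at most $C2^{|k-i|\beta/2}$, so the Schur test proves the first claim.

The $L^1$ bound follows from Cauchy--Schwarz, because $\int_\Omega\rho^{-\beta}\le C$. Put $\theta=\min\{1,\beta/2\}<d/2$. By~\cite[Lemma~7.16]{GT} and boundedness of $\Omega$,
\[
 |G(x)|\le C\int_\Omega|x-y|^{\theta-d}|\nabla G(y)|\,dy.
\]
The Stein--Weiss inequality~\cite{SW} states that $\norm{|\cdot|^{\theta-d}*f}_2\le C\norm{|\cdot-z|^\theta f}_2$ for $0<\theta<d/2$. Therefore
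$\norm G_2^2\le Ch^{2\theta-\beta}\norm{\nabla G}_\rho^2\le Ch^{2\theta-d}=Ch^{-D}$.
\end{proof}

\section{Proofs for the upper bounds}\label{app:upper}

\subsection{The empirical operators}
We have $|j|\le C\ell^{-d}$ and $|\nabla j|\le C\ell^{-d-1}$. Moreover, $j(x,y)=0$ unless $|\pi x-y|\le\ell$. If $x\in\Omega$ and $y$ is farther than $\ell$ from $\partial\Omega$, then $j(x,y)=\psi_\ell(x-y)I$. Define $M$ like $M_k$, with $P$ in place of $P^k$, and put
\[
 E_k=M_k-\widehat pA\Pi_t,\qquad E=M-\widehat pA\Pi_t,\qquad B=-\HH E.
\]

\begin{lemma}[Small commutators]\label{lem:comm}
There are events $\mathcal G_0,\dots,\mathcal G_K$, each of probability at least $1-n^{-4}$, with $\mathcal G_k$ determined by batch $k$, such that the following holds. On $\mathcal G_0\cap\mathcal G_k$, the operators $E$, $E_k$ and their adjoints have norm at most $Cn^{-\eps/3}$, for both $\norm\cdot_2$ and $\norm\cdot_\rho$.
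\end{lemma}
\begin{proof}
Put $\delta=\{\log n/(n\ell^d)\}^{1/2}\le n^{-\eps/3}$. On each cell take a rescaled monomial basis of the range of $\Pi_t$, with supremum norms at most one. For a basis field $f$, the variable $(M_k-M)f(y)$ is a centered average whose summands have envelope and variance $O(\ell^{-d})$. It is Lipschitz in $y$ with a constant that is polynomial in $n$. Bernstein's inequality and a union bound over a fine grid give an event $\mathcal G_k$ on which all these variables are $O(\delta)$. In the same way, $\sup|\psi_\ell*(P^0-P)|\le C\delta$ on $\mathcal G_0$.

Fix a cell $I$, and let $I^*$ be its union with the adjacent cells. Put
\[
 m=\sup_{I^*}|\Pi_tF|\le Ct^{-d/2}\norm F_{L^2(I^*)}.
\]
On $I$ we have $|(M_k-M)F|\le C\delta m$ and $|EF|\le Cm$. Now let $y\in I$ be farther than $\ell$ from $\partial I$. The field $A\Pi_tF$ is $Cm/t$-Lipschitz on $I$, so
\[
 MF(y)=(\psi_\ell*p)(y)A(y)\Pi_tF(y)+O(m\ell/t).
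\]
Since $(\psi_\ell*p)(y)\in[p_-,p_+]$, it differs from $\widehat p(y)$ by $O(\delta)$. The remaining points occupy a fraction $O(\ell/t)$ of $I$. Thus
\[
 \norm{EF}_{L^2(I)}+\norm{E_kF}_{L^2(I)}
 \le C\bigl(\delta+\sqrt{\ell/t}\bigr)\norm F_{L^2(I^*)}.
\]
These operators couple only adjacent cells. On such cells $\rho$ varies by a bounded factor, because $t\le h$. Summing over cells proves the lemma.
\end{proof}

\subsection{Bias and fluctuation of one step}
\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $u=\varphi-\widetilde\varphi$. Polynomial approximation gives $\norm{(I-\Pi_t)\nabla u}_\infty\le Ct^s$, and likewise at scale $h$. Write a fixed coordinate of $(\Pi_hF)(z)$ as $\ip\omega F$. The field $\omega$ is supported in one cell of side $h$, and $|\omega|\le Ch^{-d}$. Hence $\norm\omega_2\le Ch^{-d/2}$ and $\norm\omega_\rho\le Ch^{\gamma-1}$. Up to $O(h^s)$, the error in this coordinate is $\ip\omega{S\nabla\widehat v-\nabla u}$.

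Let $G$ be the mean-zero function with $\nabla G=\HH S^*\omega$, and let $g=\KK G$. Then $\ip\omega{S\nabla\widehat v}=\DD(G)$. The function $G$ depends only on $P^0,\dots,P^K$. By Lemmas~\ref{lem:weight} and~\ref{lem:comm}, it satisfies~\eqref{eq:G} on $\bigcap_k\mathcal G_k$. Write $\overline\DD(G)$ for the conditional mean of $\DD(G)$ given these batches.

\emph{Sampling error.} The variable $Z_i$ has the law of $X+\xi(X)$, where $X\sim P$ and $\xi(x)=(\nabla\widetilde\varphi)^{-1}(T(x))-x$. On $\Omega$,
\[
 |\xi|\le\Lambda\Delta\le\ell,\qquad|\xi-A\nabla u|\le C\Delta^2.
\]
Both $|g(x)|$ and $|g(x+\xi(x))|$ are at most $C\ell^{-d}\int_{\Omega\cap B(x,2\ell)}|G|$. These functions therefore have $L^2(P)$ norm at most $C\norm G_2$ and supremum at most $C\ell^{-d/2}\norm G_2$. Since $\tau\le n\ell^d$, Bernstein's inequality gives
\[
 |\DD(G)-\overline\DD(G)|\le C\sqrt{\tau/(nh^D)}
\]
with conditional probability at least $1-Ce^{-\tau}$.

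\emph{Linearization.} We have
\[
 g(x+\xi)-g(x)=\int_0^1\!\!\int_\Omega\xi\cdot j(x+r\xi,y)\nabla G(y)\,dy\,dr.
\]
Replacing $j(x+r\xi,y)\xi$ by $j(x,y)A\nabla u$ causes an error of at most $C\Delta^2\ell^{-d-1}\mathbf 1\{|x-y|\le2\ell\}$. Integrate against $p(x)$, and then use the approximation bound for $\Pi_t$ twice. This gives
\[
 \bigl|\overline\DD(G)-\ip{(\widehat pA+E)\nabla u}{\nabla G}\bigr|
 \le C(t^s+\Delta^2/\ell)\norm{\nabla G}_1,
\]
which accounts for the middle term of~\eqref{eq:step}. Since $\HH(\widehat pA\nabla u)=\nabla u$, the inner product on the left equals $\ip\omega{S(I-B)\nabla u}$.

\emph{The Neumann series.} It remains to use the identity
\[
 S(I-B)-I=\sum_{k=1}^KB_1\cdots B_{k-1}(B_k-B)-B_1\cdots B_KB.
\]
The last term contributes at most $Ch^{-d/2}n^{-K\eps/3}\le Cn^{-3/2}$. The $k$th summand contributes
\[
 -\int A\Pi_t\nabla u\cdot JW_k\;d(P^k-P),\qquad
 W_k=\HH B_{k-1}^*\cdots B_1^*\omega.
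\]
The field $W_k$ is independent of batch $k$, and $\norm{W_k}_2\le Ch^{-d/2}$ on $\bigcap_{i<k}\mathcal G_i$. The integrand has $L^2(P)$ norm at most $C\Delta h^{-d/2}\le Ch^{-D/2}$ and supremum at most $C\ell^{-d/2}h^{-D/2}$. Bernstein's inequality bounds the summand by $C\sqrt{\tau/(nh^D)}$, outside an event of probability $Ce^{-\tau}$. This proves~\eqref{eq:step}.

Finally, $\Pi_h(S\nabla\widehat v-\nabla u)$ is piecewise polynomial. Its supremum is at most a constant times its maximum over $O(h^{-d})=O(n)$ fixed points. A union bound gives the uniform statement.
\end{proof}

\subsection{Iteration and risk bounds}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:window}]
\emph{Pilot.} Let $\mathcal S(\phi)=\int\phi\,dP+\int\phi^*\,dQ$, where $\phi^*$ is the convex conjugate. For $\phi\in\Phi$, strong convexity of $\phi^*$ gives the stability bound of~\cite{HR},
\[
 \mathcal S(\phi)-\mathcal S(\varphi)
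 =\int\{\phi(x)+\phi^*(T(x))-x\cdot T(x)\}\,dP
 \ge\frac1{2\Lambda}\norm{\nabla\phi-T}_{L^2(P)}^2.
\]
Minimize the empirical version of $\mathcal S$ over $\Phi$, using one batch of each sample. All $\phi$ and $\phi^*$ are uniformly bounded and Lipschitz on a fixed ball containing both supports. By Hoeffding's inequality over a net of such functions, the empirical objective is uniformly within $Cn^{-1/(d+2)}$ of $\mathcal S$, with probability at least $1-n^{-3}$. A bounded Lipschitz field satisfies $\norm F_\infty\le C\norm F_2^{2/(d+2)}$. So the pilot has uniform error at most $n^{-c_0}$ for some $c_0>0$.

\emph{Iteration.} Take $\gamma=\gamma_0$ and any $\alpha>0$ with
\begin{equation}\label{eq:alpha}
 \alpha\le\frac1{2s+D},\qquad\alpha<\frac s{d(s+1-\gamma)}.
\end{equation}
Choose $0<\alpha_1\le\dots\le\alpha_L=\alpha$ with $s\alpha_1\le c_0$ and $\alpha_{i+1}\le(1+\gamma/(8s))\alpha_i$. Step $i$ uses $h\asymp n^{-\alpha_i}$ and $t\asymp h^{(s+1-\gamma)/s}$. By~\eqref{eq:alpha}, a small fixed $\eps<\alpha_1\gamma/2$ ensures that $n\ell^d\ge n^\eps$ and $\ell\ge th^{\gamma/2}$ at every step.

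Suppose that the input of a step has error at most $\Delta=Ch^{s-\gamma/4}$. Then~\eqref{eq:s} gives $\Delta/\ell\le Ch^{1-3\gamma/4}\to0$ and
\[
 h^{\gamma-1}(t^s+\Delta^2/\ell)\le Ch^s\bigl(1+h^{s-2-1/s+\gamma/s}\bigr)\le Ch^s.
\]
By Proposition~\ref{prop:step}, applied conditionally on the earlier batches, the output has uniform error $O(h^s\sqrt{\log n})$. As the next pilot, take an element of a countable dense subset of $\Phi$ whose gradient is uniformly closest to the output, up to $1/n$. Its error has the same order. It is an admissible input for the next step, because $\alpha_{i+1}(s-\gamma/4)<s\alpha_i$. After $L$ steps, with probability at least $1-Cn^{-3}$,
\begin{equation}\label{eq:pilot}
 \sup_\Omega|\nabla\widetilde\varphi-T|\le Cn^{-s\alpha}\sqrt{\log n}.
\end{equation}

\emph{Final step.} Apply one more step, with $t$ and $\ell$ chosen by the same rules. Use $h\asymp n^{-\alpha}$ for pointwise loss and $h\asymp(\log n/n)^\alpha$ for uniform loss. Project the values of the output onto a fixed ball that contains every possible $T(\Omega)$. The exceptional events then contribute $O(n^{-3})$ to the squared risk. Integrating the tail bound~\eqref{eq:step} gives $\Risk(x_0)\le Cn^{-s\alpha}$, and its uniform version gives $\Risk(\infty)\le C(\log n/n)^{s\alpha}$. The choice $\alpha=\zeta(0)/s$ satisfies~\eqref{eq:alpha}, since $\gamma_0>0$.
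\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
For $d=2$ we have $\zeta(\gamma)=s/(2s+2-2\gamma)$, so Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, start from~\eqref{eq:pilot} with $\alpha=1/(2s+2-2\gamma_0)$, and let $\Delta$ be its right side. Fix $\gamma<\gamma_\kappa$, and take $h\asymp n^{-1/(2s+2-2\gamma)}$ and $t\asymp n^{-1/(2s)}$. By~\eqref{eq:s},
\[
 2s\alpha>\frac s{s+1}\ge\frac12+\frac1{2s}.
\]
For small $\eps$ we therefore have $\Delta^2/\ell\le n^{-1/2}$, $\Delta/\ell\to0$ and $n\ell^2\ge n^\eps$. Case (ii) of Proposition~\ref{prop:step} bounds the error at $x_0$ by $Ch^s\sqrt\tau$. Integrate the tail as before, and let $\gamma\uparrow\gamma_\kappa$.
\end{proof}

\section{Proofs for the lower bounds}\label{app:lower}

All potentials below have the form $|x|^2/2+u(x)-u(0)$. Suppose that, for some $\lambda\le1$,
\begin{equation}\label{eq:member}
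 |\nabla^ku|\le c\lambda^{s+1-k}\qquad(1\le k\le\lceil s\rceil+1).
\end{equation}
Then $\norm{\nabla u}_{C^s}=O(c)$ by interpolation, so the potential lies in $\Phi$ when $c$ is small. If $u$ is also compactly supported in the interior of $\Omega$, then $T$ is a diffeomorphism of $\Omega$, and
\begin{equation}\label{eq:KL}
 \mathrm{KL}(T_\#P\,\|\,P)=\mathrm{KL}(P\,\|\,T^{-1}_\#P)
 \le C\norm{p(T)\det\nabla T-p}_2^2.
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:window}]
Take $p=1$ and $u=ch^{s+1}u_1((x-z)/h)$, where $u_1$ is a fixed smooth bump with $\nabla u_1(0)\ne0$. The displacement at $z$ has order $h^s$, and~\eqref{eq:KL} is $O(c^2h^{2s-2+d})$. The two-point method with $z=x_0$ and $h=n^{-1/(2s-2+d)}$ gives the pointwise bound. Fano's method, with $h=(\log n/n)^{1/(2s-2+d)}$ and a number of order $h^{-d}$ of disjoint bumps, gives the uniform bound~\cite[Chapter~2]{Ts}. Both arguments apply in every dimension.
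\end{proof}

\subsection{A density that focuses perturbations}
For a smooth function $a:S^{d-1}\to(p_-,p_+)$, let
\[
 \lambda_1(a)=\min\Bigl\{\frac{\int a|\nabla\Theta|^2}{\int a\Theta^2}:\ \Theta\ne0,\ \int a\Theta=0\Bigr\},
\]
and let $\gamma(a)>0$ solve $\gamma(\gamma+d-2)=\lambda_1(a)$. If $\Theta$ is a minimizer, then $U_0(y)=|y|^{\gamma(a)}\Theta(y/|y|)$ solves $\dv(a(y/|y|)\nabla U_0)=0$ away from the origin.

Under the hypotheses of Theorem~\ref{thm:lower}, we can choose $a$ with $\gamma(a)<\gamma$. For $d=2$, consider first the weight that equals $p_+$ within angle $\pi/4$ of the horizontal axis and $p_-$ elsewhere. Define
\[
 \Theta(\theta)=\cos(\gamma_\kappa\theta)\quad(|\theta|\le\tfrac\pi4),\qquad
 \Theta(\theta)=\sqrt\kappa\,\sin(\gamma_\kappa(\tfrac\pi2-\theta))\quad(\tfrac\pi4\le\theta\le\tfrac{3\pi}4),
\]
and $\Theta(\theta+\pi)=-\Theta(\theta)$. Both $\Theta$ and $a\Theta'$ are continuous, so the Rayleigh quotient is $\gamma_\kappa^2$. Approximate this weight in $L^1$ by smooth admissible weights, and recenter $\Theta$. The quotient converges to $\gamma_\kappa^2$.

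For $d\ge3$, take $a$ even in $y_1$, close to $p_-$ on $\{|y_1|\le1/2\}$ and close to $p_+$ on $\{|y_1|\ge3/4\}$. The test function $\max\{-1,\min\{1,2y_1\}\}$ gives $\gamma(a)\le\lambda_1(a)<C_d/\kappa$.

From now on write $\gamma=\gamma(a)<1$. The first entry of $\zeta$ was treated above. Since $\gamma(a)$ is strictly below the exponent in Theorem~\ref{thm:lower}, that theorem follows from the two bounds
\begin{equation}\label{eq:two}
 \Risk(x_0)\ge cn^{-s/(2s+2-2\gamma)},\qquad
 \Risk(x_0)\ge n^{-s^2/(d(s+1-\gamma))-o(1)}.
\end{equation}

\begin{lemma}[Focusing]\label{lem:focus}
There is $r_0>0$ such that the following holds for all small $h$. There are a point $z=x_0+O(h)$ and a smooth density $\bar p$ with values in a fixed compact subinterval of $(p_-,p_+)$. The density is constant outside $B(z,6r_0)\Subset(0,1)^d$, and $|\nabla^k\bar p|\le C_k\rho^{-k}$, where $\rho=h+|x-z|$. Moreover:
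\begin{enumerate}
\item[(a)] Some $V\in C_c^\infty(B(z,3r_0))$ satisfies $|\nabla^kV|\le C_k\rho^{\gamma-k}$ and $|\nabla V(x_0)|\ge ch^{\gamma-1}$. The function $f=\dv(\bar p\nabla V)$ is bounded by $C$ and supported in $\mathcal A=\{2r_0\le|x-z|\le3r_0\}$.
\item[(b)] If $\dv(\bar p\nabla v)=0$ in $B(z,r_0)$, then, for $k\ge1$,
\[
 |\nabla^kv|\le C_k\rho^{\gamma-k}\norm{\nabla v}_{L^2(B(z,r_0))}
 \qquad\text{on }B(z,3r_0/4).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_1:\RR^d\to[\min a,\max a]$ be smooth and equal to $a(y/|y|)$ for $|y|\ge1$. Let $\chi$ be smooth, zero on $B(0,1)$ and one outside $B(0,2)$. The function $f_0=\dv(a_1\nabla(\chi U_0))$ is smooth and compactly supported. Its integral vanishes because $\int a\Theta=0$. By the Lax--Milgram theorem there is $w$ with $\nabla w\in L^2(\RR^d)$ and $\dv(a_1\nabla w)=-f_0$. Rescaled interior estimates give $|\nabla^kw|\le C_k(1+|y|)^{1-d/2-k}$ for $k\ge1$, so $w$ grows at most logarithmically. Thus $U=\chi U_0+w$ is nonconstant, solves $\dv(a_1\nabla U)=0$ on $\RR^d$, and satisfies $|\nabla^kU|\le C_k(1+|y|)^{\gamma-k}$.

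Choose $y_0$ with $\nabla U(y_0)\ne0$, and set $z=x_0-hy_0$. Let $\bar p=a_1((x-z)/h)$ on $B(z,5r_0)$. Join it by a cutoff to the constant that makes the total mass one. For small $r_0$ this constant is close to one. Let $V$ be $h^\gamma U((x-z)/h)$ times a cutoff that equals one on $B(z,2r_0)$ and is supported in $B(z,3r_0)$. This proves (a).

For (b), let $v'$ have the same values as $v$ on $\partial B(z,r_0)$ and solve the equation with coefficient $a((x-z)/|x-z|)$. Separation of variables writes $v'$ as a constant plus homogeneous solutions of degree at least $\gamma$. These are orthogonal in energy on every ball centered at $z$. Hence
\[
 \norm{\nabla v'}_{L^2(B(z,r))}\le Cr^{d/2-1+\gamma}\norm{\nabla v}_{L^2(B(z,r_0))}.
\]
The two coefficients differ only in $B(z,h)$. Testing both equations with $v-v'$ gives $\norm{\nabla(v-v')}_2\le C\norm{\nabla v'}_{L^2(B(z,h))}$. So the displayed bound also holds for $v$ when $r\ge h$. Interior estimates on balls of radius $c\rho$ finish the proof.
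\end{proof}

\begin{proof}[Proof of the first bound in~\eqref{eq:two}]
Let $h^{s+1-\gamma}=n^{-1/2}$ and $\mu=cn^{-1/2}$. With source density $\bar p$, compare the identity with $T=\mathrm{id}+\mu\nabla V$. Condition~\eqref{eq:member} holds with $\lambda=h$. Taylor expansion gives
\[
 \bar p(T)\det\nabla T-\bar p=\mu f+O(\mu^2\rho^{2\gamma-4}).
\]
Also,
$\mu\norm{\rho^{2\gamma-4}}_2\le\mu h^{\gamma-3}\norm{\rho^{\gamma-1}}_2\le Ch^{s-2}$.
Thus~\eqref{eq:KL} is $O(c^2/n)$. The two maps differ at $x_0$ by at least a constant times $\mu h^{\gamma-1}=ch^s$, and the two-point method applies.
\end{proof}

\subsection{Two priors with matching moments}
The rest of this appendix proves the second bound in~\eqref{eq:two}. Fix a small $\eps>0$ and set
\[
 \ell=n^{-(1+\eps)/d},\qquad h^{s+1-\gamma}=\ell^s,\qquad\mu=\ell^{s+\eps}.
\]
Then $\ell\le h$, and~\eqref{eq:s} gives
\begin{equation}\label{eq:small}
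 h^{s-1}/\ell=h^{s-2-1/s+\gamma/s}\longrightarrow0.
\end{equation}
Let $\HH_0$ be defined like $\HH$, with coefficient $\bar pI$. Let $\mathbf e$ be the direction of $\nabla V(x_0)$.

By Lemma~\ref{lem:focus}(b) and the Riesz theorem, there is a field $\omega$ supported in $B(z,r_0)$, with $\norm\omega_2\le C$, such that $\mathbf e\cdot\nabla v(x_0)=h^{\gamma-1}\ip\omega{\nabla v}$ whenever $\dv(\bar p\nabla v)=0$ in that ball. Put $W=\nabla G=\HH_0\omega$. For every $F$ that vanishes on the ball,
\begin{equation}\label{eq:rep}
 \mathbf e\cdot(\HH_0F)(x_0)=h^{\gamma-1}\ip FW.
\end{equation}
Outside the ball $G$ solves the homogeneous equation. Hence $W$ and each of its derivatives are bounded on a fixed neighborhood of $\mathcal A$, uniformly in $h$. Moreover,
\[
 c\le\ip\omega{\nabla V}=\ip{\bar p\nabla G}{\nabla V}=-\int fG,\qquad\int f=0.
\]
Since $\mathcal A$ is connected, $\max_{\mathcal A}|W|\ge c$. Therefore $|W|\ge c/2$ on a ball $\mathcal O$ of fixed small radius centered in $\mathcal A$.

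Choose a number of order $\ell^{-d}$ of disjoint cubes of side $\ell$, with centers $x_i$, whose doubles lie in $\mathcal O$. Let $b_i=b_0((x-x_i)/\ell)$. Here $b_0\ne0$ is a fixed smooth function with integral zero and $|b_0|\le1$, supported inside the centered unit cube.

Fix an odd integer $K>1/\eps$ and a small constant $\eta>0$. Draw independent variables $k_i\sim\mathrm{Binomial}(K,1/2)$. Under the prior $\pi_\pm$, put $\vartheta_i=\eta k_i/K$ and $\sigma_i=\pm(-1)^{k_i}$, and define
\[
 b=\sum_i\vartheta_ib_i,\qquad F=\mu\sum_i\sigma_ib_iW,\qquad
 p=\bar p+b,\qquad q=p-\dv F.
\]
For small $\eta$, the density $p$ is admissible. Since $|\dv F|\le C\mu/\ell$, the function $q$ is also a density. The formula for finite differences of order $K$ gives
\begin{equation}\label{eq:mom}
 \EE\,\sigma_i\vartheta_i^k=0\quad(0\le k<K),\qquad
 (-1)^K\EE\,\sigma_i\vartheta_i^K=\pm K!\,(\eta/2K)^K.
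\end{equation}

Consider $n$ points from $p$ and $n$ points from $q$. Their mixture likelihood factors over the cubes. The factor of a cube containing at most $K$ points is the mean of a polynomial in $(\vartheta_i,\sigma_i)$ of total degree at most $K$. By~\eqref{eq:mom} and $\sigma_i^2=1$, it is the same under both priors. The two likelihoods thus agree unless some cube contains more than $K$ points. Their total variation distance is at most
\begin{equation}\label{eq:TV}
 C\ell^{-d}(n\ell^d)^{K+1}=Cn^{1-\eps K}\longrightarrow0.
\end{equation}

\subsection{Separation of the linearized maps}
Let $u_0$ solve the Neumann problem $\dv(p\nabla u_0)=\dv F$. We extend all scalar functions to $\RR^d$ by reflection. The extensions of $p$ and $q$ are smooth, because both are constant near $\partial\Omega$. Define
\[
 (m,\lambda)=(\mu\rho^{\gamma-1},\rho)\ \text{ on }B(z,r_0/2),\qquad
 (m,\lambda)=(\mu\ell^{-\eps/2},\ell)\ \text{ elsewhere in }\Omega.
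\]

\begin{lemma}[Linear response]\label{lem:lin}
If $\eta$ is small enough, every draw satisfies $|\nabla^ku_0|\le C_km\lambda^{1-k}$ for $k\ge1$, and $\norm{\nabla u_0}_{C^s}\to0$. With $\pi_\pm$-probability tending to one,
\[
 \pm\,\mathbf e\cdot\nabla u_0(x_0)\ge c\mu h^{\gamma-1}.
\]
\end{lemma}
\begin{proof}
Fix $\nu>\max\{4,2d/\eps\}$. Outside $B(z,r_0/8)$, the coefficient $\bar p$ is smooth uniformly in $h$. The energy bound and interior Calder\'on--Zygmund estimates show that $\HH_0$ maps $L^\nu(\mathcal O)$ into $L^\nu(\Omega\setminus B(z,r_0/4))$ with bounded norm. For small $\eta$ it follows that
\[
 \nabla u_0=\HH_0\Gamma,\qquad
 \Gamma=\sum_{k\ge0}(-b\HH_0)^kF,\qquad\norm\Gamma_\nu\le C\mu.
\]
Lemma~\ref{lem:focus}(b) gives $|\nabla^ku_0|\le C_k\mu\rho^{\gamma-k}$ on $B(z,3r_0/4)$. Outside $B(z,r_0/2)$, interior estimates at scale $\ell$ give $\ell^{k-1}|\nabla^ku_0|\le C_k\mu\ell^{-d/\nu}$. On these two overlapping regions,~\eqref{eq:member} holds with $c=O(\ell^{\eps/2})$, at scales $h$ and $\ell$ respectively. This proves the first assertions. By~\eqref{eq:rep}, it remains to study $\ip\Gamma W$.

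\emph{Mean.} Expand each term of the series into monomials $\sigma_i\vartheta_{i_1}\cdots\vartheta_{i_k}$. By independence and~\eqref{eq:mom}, the terms with $k<K$ have mean zero. For $k=K$, only $i_1=\dots=i_K=i$ contributes. Bounding the later terms in $L^2$ gives
\[
 \pm\EE\ip\Gamma W=\mu K!\,(\eta/2K)^K\sum_iI_i+O(\mu\eta^{K+1}),\qquad
 I_i=\ip{(b_i\HH_0)^Kb_iW}W,
\]
where the implied constant does not depend on $\eta$.

We claim that $I_i\ge c\ell^d$. Equip gradient fields with the inner product $[E,E']=\ip{\bar pE}{E'}$ and its norm $[E]$. The operator $\mathcal B=\HH_0b_i$ is self-adjoint on this space, since $[\mathcal BE,E']=\ip{b_iE}{E'}$. Cutting off $G-G(x_i)$ on the doubled cube gives a gradient $E$ with $E=W$ on the cube and $[E]\le C\ell^{d/2}$. Since $K+1$ is even, Jensen's inequality for the spectral measure gives
\[
 I_i=[\mathcal B^{K+1}E,E]\ge[\mathcal BE]^{K+1}/[E]^{K-1}.
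\]
Take $v=-\ell^2W(x_i)\cdot\nabla b_i$. Then $[\nabla v]\le C\ell^{d/2}$, and integration by parts yields
\[
 [\mathcal BE,\nabla v]=\ip{b_iW}{\nabla v}
 =\ell^2\int(W(x_i)\cdot\nabla b_i)^2+O(\ell^{d+1})\ge c\ell^d.
\]
Hence $[\mathcal BE]\ge c\ell^{d/2}$, which proves the claim. For small $\eta$ we conclude that $\pm\EE\ip\Gamma W\ge c\mu$.

\emph{Variance.} Change the variables of one cube, and mark the new objects by primes. Then
\[
 \ip{\Gamma'-\Gamma}W
 =\Bigl\langle F'-F-(b'-b)\HH_0\Gamma',\ \sum_{k\ge0}(-\HH_0b)^kW\Bigr\rangle.
\]
The two factors have $L^\nu(\mathcal O)$ norms $O(\mu)$ and $O(1)$, and the first is supported in one cube. By H\"older's inequality the change is $O(\mu\ell^{d(1-2/\nu)})$. The Efron--Stein inequality bounds the variance by $C\mu^2\ell^{d(1-4/\nu)}=o(\mu^2)$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{From the linearization to exact transport maps}
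\begin{lemma}[Nonlinear correction]\label{lem:exact}
For every draw there is $\varphi\in\Phi$ such that $\nabla\varphi$ pushes $p$ to $q$ and
$|\nabla\varphi(x)-x-\nabla u_0(x)|\le C\mu$ for all $x$.
\end{lemma}
\begin{proof}
We seek a reflection-invariant $u=u_0+v$ with $q(x+\nabla u)\det(I+\nabla^2u)=p$. Define
\[
 \mathcal N(u)=\int_0^1\{q(x+r\nabla u)\operatorname{cof}(I+r\nabla^2u)-pI\}\nabla u\,dr.
\]
The cofactor matrix has divergence-free rows. Differentiating $q(x+r\nabla u)\det(I+r\nabla^2u)$ in $r$ therefore gives
\begin{equation}\label{eq:divN}
 \dv\mathcal N(u)=q(x+\nabla u)\det(I+\nabla^2u)-q-\dv(p\nabla u).
\end{equation}
The equation becomes $\dv(p\nabla v)=-\dv\mathcal N(u_0+v)$.

Let $k=\lceil s\rceil+1$ and $\nu'=d/(1-\gamma)>d$, and write $\norm v_{(k)}=\norm{v(\ell\,\cdot)}_{C^{k+1/2}}$. The mean-zero periodic solution of $\dv(p\nabla v)=\dv H$ satisfies
\begin{equation}\label{eq:linest}
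 \norm v_{(k)}\le C\bigl(\norm H_{\nu'}+\ell^2\norm{\dv H}_{(k-2)}\bigr).
\end{equation}
Indeed, the energy bound and local boundedness~\cite[Theorem~8.17]{GT} give $\norm v_\infty\le C\norm H_{\nu'}$. Schauder estimates then apply at scale $\ell$, because $p(\ell\,\cdot)$ has bounded derivatives of every order. We use the contraction principle on the invariant mean-zero functions with $\norm v_{(k)}\le\mu\ell$. Let $v,v'$ be two of them, and put $u=u_0+v$, $u'=u_0+v'$ and $w=v-v'$.

\emph{First term of~\eqref{eq:linest}.} We have $m/\lambda\le h^{s-1}$ and $|q-p|\le Cm/\lambda$. Also $|\nabla q|\le C/\lambda(x)$ within distance $O(m(x))$ of $x$. By Lemma~\ref{lem:lin}, $|\nabla u|\le Cm$ and $|\nabla^2u|\le Ch^{s-1}$, and likewise for $u'$. Hence
\[
 |\mathcal N(u_0)|\le Cm^2/\lambda,\qquad
 |\mathcal N(u)-\mathcal N(u')|\le C\bigl(h^{s-1}|\nabla w|+m|\nabla^2w|\bigr).
\]
Direct integration gives $\norm m_{\nu'}\le C\ell^s$ and
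\[
 \norm{m^2/\lambda}_{\nu'}\le C(\mu^2h^{\gamma-2}+\mu\ell^{s-1})\le C\mu h^{s-1}.
\]
By~\eqref{eq:small}, it follows that $\norm{\mathcal N(u_0)}_{\nu'}=o(\mu\ell)$ and
\[
 \norm{\mathcal N(u)-\mathcal N(u')}_{\nu'}
 \le C(h^{s-1}/\ell+\ell^{s-2})\norm w_{(k)}=o(1)\norm w_{(k)}.
\]

\emph{Second term of~\eqref{eq:linest}.} Put $\bar m=\sup m$. Then $\bar m\le h^s$ and $\bar m^2\le\mu h^{s-1}$. The right side of~\eqref{eq:divN} keeps its form when $u,p,q$ are replaced by $\ell^{-2}u(\ell\,\cdot)$, $p(\ell\,\cdot)$ and $q(\ell\,\cdot)$. In these variables $q$ has bounded derivatives of every order, while $\nabla u$ and $q-p$ are $O(\bar m/\ell)=o(1)$ in $C^{k-1/2}$. The right side is $\dv((q-p)\nabla u)$ plus a smooth function of $(x,\nabla u,\nabla^2u)$ that vanishes to second order at $u=0$. Therefore
\[
 \ell^2\norm{\dv\mathcal N(u_0)}_{(k-2)}\le C\bar m^2=o(\mu\ell),
\]
\[
 \ell^2\norm{\dv\mathcal N(u)-\dv\mathcal N(u')}_{(k-2)}
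 \le C(\bar m/\ell)\norm w_{(k)}=o(1)\norm w_{(k)}.
\]

These bounds give a fixed point $v$. It satisfies $|\nabla v|\le C\mu$, and also~\eqref{eq:member} with $\lambda=\ell$ and $c=O(\ell^\eps)$. Together with Lemma~\ref{lem:lin}, this shows that $\varphi=|x|^2/2+u-u(0)$ lies in $\Phi$. Its gradient is a diffeomorphism close to the identity that commutes with the reflections, so it maps $\Omega$ onto $\Omega$. By the change of variables formula, it pushes $p$ to $q$.
\end{proof}

\begin{proof}[Proof of the second bound in~\eqref{eq:two}]
By Lemma~\ref{lem:exact}, both priors are supported in the model. Since $h^{\gamma-1}\to\infty$, Lemma~\ref{lem:lin} gives $\pm\,\mathbf e\cdot(T(x_0)-x_0)\ge c\mu h^{\gamma-1}$ with $\pi_\pm$-probability tending to one. By~\eqref{eq:TV}, for any estimator the sign of $\mathbf e\cdot(\widehat T(x_0)-x_0)$ is wrong with probability at least $1/2-o(1)$ under one of the priors. Thus
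\[
 \Risk(x_0)\ge c\mu h^{\gamma-1}=c\,\ell^{\,\eps+s^2/(s+1-\gamma)}.
\]
Since $\ell=n^{-(1+\eps)/d}$ and $\eps$ is arbitrary, this proves~\eqref{eq:two} and Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
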